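# THE COMPLEXITY OF NESTED TRUST-REGION SUBPROBLEMS AND OF MINIMAX LINEAR-QUADRATIC CONTROL

Claude

*Autonomous unpublished manuscript*

**Abstract.** The trust-region subproblem (TRS) can be solved by one eigenvalue problem, and a quadratic function can be optimized to any accuracy in polynomial time over a product of a fixed number of balls. We determine what happens when the balls belong to two opponents who move in turn. For rational data, the sign of the value of a two-round problem can be decided in polynomial time. With three rounds this is complete for the existential theory of the reals, and every eigenvalue formulation with entries rational in the data has exponential order in the worst case. With $k+2$ rounds, $k\ge1$ fixed, the problem is complete for level $k$ of the real polynomial hierarchy, and its approximate version is complete for level $k$ of the ordinary one. We also classify the approximation of minimax linear-quadratic feedback control, with time-varying matrices and with each control and disturbance confined to a ball. It is solvable in polynomial time for horizon at most two, NP-complete for each fixed horizon of at least three, and PSPACE-complete when the horizon is part of the input.

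**Key words.** Trust-region subproblem, eigenvalue formulation, minimax control, existential theory of the reals, polynomial hierarchy

**AMS subject classifications.** 90C20, 90C47, 90C60, 49N10, 68Q17

## 1. Introduction.

The nested trust-region subproblem with $r$ rounds is to evaluate

$$v=\cdots\ \max_{\|x_{r-2}\|\le1}\ \min_{\|x_{r-1}\|\le1}\ \max_{\|x_r\|\le1}\ q(X),\qquad q(X)=c+g^\top X+\tfrac12X^\top AX, \tag{1.1}$$

where $X=(x_1,\dots,x_r)\in\mathbb R^n$ and $A$ is symmetric. Minimization and maximization alternate, and the maximizer moves last. Rational ellipsoids may replace the balls (Lemma 2.1). We speak of the *convex case* if $q$ is jointly convex in the minimizer's moves whenever the maximizer's moves are fixed.

A classical source of (1.1) is minimax feedback control [8, 28]. Given an initial state $\xi_0$, dynamics $\xi_t=F_t\xi_{t-1}+G_tu_t+H_tw_t$ and matrices $Q_t,R_t\succeq0$, the best guaranteed cost over the horizon $T$ is

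$$\min_{\|u_1\|\le1}\max_{\|w_1\|\le1}\cdots\min_{\|u_T\|\le1}\max_{\|w_T\|\le1}\ \sum_{t=1}^T\left(\xi_t^\top Q_t\xi_t+u_t^\top R_tu_t\right). \tag{1.2}$$

Eliminating the states gives an instance of the convex case with $r=2T$.

For $r=1$, problem (1.1) is the TRS. We use its duality theory in the following form; see [19].

THEOREM 1.1. *For every symmetric matrix $C$ and vector $b$,*

$$\max_{\|z\|\le1}\,(2b^\top z-z^\top Cz)=\inf\{\mu+b^\top(C+\mu I)^{-1}b:\ \mu>0,\ C+\mu I\succ0\}. \tag{1.3}$$

*A quadratic function $p$ is nonnegative on the unit ball if and only if $p(y)+\nu(\|y\|^2-1)$ is nonnegative everywhere for some $\nu\ge0$.*

Earlier work related to (1.1) falls into three groups.

1. *One player, few constraints.* Building on Gander, Golub and von Matt [12], Adachi, Iwata, Nakatsukasa and Takeda [1] solve the TRS by one eigenvalue problem of order $2n$. They ask which other problems of trust-region type admit such a treatment. Eigenvalue methods are known for one general quadratic constraint [2] and for two [21]. Any fixed number of quadratic constraints can be handled in polynomial time [3, 9, 14]. Thus (1.1) would be tractable for each fixed $r$ if one player made all the moves.
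2. *Tractable games.* Robust convex quadratic problems with one uncertainty ellipsoid reduce to semidefinite programs [7, 11]. If the bounds in (1.2) are dropped and the disturbances are instead penalized quadratically, one obtains a Riccati recursion [4].
3. *Hard problems with many constraints.* Multilevel linear programs are hard for the levels of the polynomial hierarchy [16]. Adjustable robust linear programs are NP-hard [6], and so is the unbalanced Procrustes problem, a matrix version of the TRS [26]. These reductions use a growing number of constraints.

These results leave open the complexity of (1.1) for fixed $r$, where there are only $r$ constraints and none of them couples two moves.

We consider two questions for rational data. The *exact problem* is to decide whether $v\ge0$. The *gap problem* is to distinguish $v\ge0$ from $v\le-\varepsilon$, given that one of the two holds and that the coefficients of $q$ lie in $[-1,1]$. Our upper bounds for the gap problem allow $\varepsilon$ to be written in binary. Our hardness results hold with $1/\varepsilon$ bounded by a polynomial in $n$.

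Let $\Sigma_k\mathbb R$ and $\Pi_k\mathbb R$ be the classes of problems that reduce in polynomial time to deciding real sentences with $k$ quantifier blocks, beginning with $\exists$ and $\forall$ respectively. In particular, $\Sigma_1\mathbb R=\exists\mathbb R\supseteq\mathrm{NP}$.

THEOREM 1.2. *Consider* (1.1) *with rational data.*

(i) *For $r\le2$, the exact problem is solvable in polynomial time.*

(ii) *For $r=k+2$ with $k\ge1$ fixed, the exact problem is complete for $\Sigma_k\mathbb R$ if $k$ is odd and for $\Pi_k\mathbb R$ if $k$ is even. In particular, it is $\exists\mathbb R$-complete for three rounds.*

(iii) *For the same $r$, the gap problem is complete for $\Sigma_k^p$ if $k$ is odd and for $\Pi_k^p$ if $k$ is even. It is PSPACE-complete if $r$ is part of the input.*

THEOREM 1.3. *Consider the convex case of* (1.1) *with rational data.*

(i) *For $r\le4$, the value can be computed to accuracy $\varepsilon$ in time polynomial in the input length and $\log(1/\varepsilon)$.*

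(ii) *For each fixed $r\ge5$, the gap problem is NP-complete.*

(iii) *If $r$ is part of the input, the gap problem is PSPACE-complete.*

*The three statements also hold for* (1.2)*, with $T\le2$, fixed $T\ge3$ and arbitrary $T$ respectively. For* (1.2)*, the value is compared with a given threshold in place of zero.*

We also prove, without complexity assumptions, that eigenvalue formulations of polynomial order exist for two rounds and do not exist for three (Proposition 2.2 and Theorem 3.2).

The main construction comes from the secular function that [1] linearizes. By (1.3), the last move depends on the earlier ones through a rational function of $\mu$ whose residues are quadratic in those moves. A single TRS evaluates this function at one multiplier. An opponent who moves just before can steer the multiplier to any of many prescribed values, and so can test all the residues. Two rounds can therefore check a whole system of quadratic equations.

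Section 2 treats one and two rounds, and Section 3 treats three or more. Section 4 deals with the convex case. Section 5 gives the algorithm for that case in pseudocode, and Section 6 discusses the results.

**Notation.** The Euclidean and spectral norms are written $\|\cdot\|$, and $\mathbb B$ is a Euclidean unit ball. We use the following results on real sentences with a *fixed number of variables* [5, 20]. They can be decided with a number of arithmetic operations and comparisons polynomial in the number and degrees of the polynomials. For rational coefficients, both decision and quantifier elimination take polynomial time in the bit model.

## 2. One and two rounds.

**2.1. Normalizations.** Two simple transformations will be used throughout.

LEMMA 2.1. (i) *Every positive rational is the squared norm of a rational vector. Every ellipsoid with rational data is the image of a unit ball under a rational affine map. Both representations can be computed in polynomial time.*

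(ii) *Let $x_i$ be a move of the maximizer and let $\kappa\ge0$. Appending a coordinate $s$ to $x_i$ and adding $\kappa(\|x_i\|^2+s^2-1)$ to $q$ leaves $v$ unchanged.*

*Proof.* Write the rational as $k/l=kl/l^2$ and expand $kl$ in binary. Each power of two is a square or a sum of two squares. For the ellipsoid $(x-x_0)^\top B(x-x_0)\le1$, apply this to the diagonal factor in an $LDL^\top$ factorization of $B^{-1}$. We obtain a rational rectangular matrix $U$ with $UU^\top=B^{-1}$, and the ellipsoid equals $x_0+U\mathbb B$.

In (ii), the added term is nonpositive on the ball, and the maximizer can make it zero by choosing $s$. ∎

Fix the dimensions of the moves and collect the data in a vector $a=(c,g,A)$. An *eigenvalue formulation of order $K$* consists of a $K\times K$ matrix $M(a)$ and a function $R(a,\lambda)$, both rational with real coefficients. We require that for almost every $a$,

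$$v(a)=R(a,\lambda)\quad\text{for some eigenvalue $\lambda$ of $M(a)$}.$$

No rule for selecting the eigenvalue is required. Regular pencils are covered by taking the companion matrix of the determinant. The pencil of [1], together with an eigenvalue $0$ for interior solutions, gives a formulation of order $2n+1$ for $r=1$.

**2.2. Eliminating the last two moves.** Each of the last two moves can be replaced by a scalar multiplier. This is a direct application of duality, and it proves Theorem 1.2(i).

PROPOSITION 2.2. *For $r\le2$ and real data, the inequality $v\ge0$ can be decided with $n^{O(1)}$ arithmetic operations and comparisons. For rational data it can be decided in polynomial time. There is an eigenvalue formulation of order $n^{O(1)}$.*

*Proof.* We may take $r=2$ and write $q=p(y)+2b(y)^\top z-z^\top Cz$, with $p$ quadratic and $b$ affine. Apply (1.3) to $z$, exchange the infimum over $\mu$ with the minimum over $y$, and apply the second part of Theorem 1.1. Then $v\ge\gamma$ if and only if, for every $\mu>0$ with $C+\mu I\succ0$, there is $\nu\ge0$ such that

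$$p(y)+\mu+b(y)^\top(C+\mu I)^{-1}b(y)-\gamma+\nu(\|y\|^2-1)\ge0\quad\text{for all }y. \tag{2.1}$$

After multiplication by $\det(C+\mu I)$, condition (2.1) says that a symmetric matrix with polynomial entries is positive semidefinite. Definiteness and semidefiniteness are determined by the signs of the coefficients of the characteristic polynomial.

We obtain a formula with two quantified variables and $O(n)$ polynomials of degree $O(n^2)$. Their coefficients can be computed in polynomial time by interpolation. The first two claims follow.

For the last claim, regard $a$ and $\gamma$ as indeterminates. Apply the projection step of cylindrical algebraic decomposition [5, Ch. 5] to eliminate $\nu$ and then $\mu$. This gives $n^{O(1)}$ nonzero polynomials in $(a,\gamma)$ of degree $n^{O(1)}$. The formula has constant truth value on every connected set on which their signs are constant.

For almost every $a$, none of these polynomials vanishes identically in $\gamma$. The truth value changes at $\gamma=v(a)$, so $v(a)$ is a root of their product. Take $M(a)$ to be the companion matrix of that product. ∎

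## 3. Three or more rounds.

**3.1. Key construction.** We now show that the last two rounds can test arbitrarily many quadratic equations exactly.

LEMMA 3.1. *Let $\ell_1,\dots,\ell_m$ be vector-valued affine functions of $x$. There is a quadratic function $q(x,y,z)$ such that*

$$\Phi(x)=\min_{\|y\|\le1}\max_{\|z\|\le1}q(x,y,z)$$

*is zero if $\|\ell_i(x)\|=1$ for all $i$, and is negative otherwise. If the $\ell_i$ are rational, such a $q$ with rational coefficients can be computed in polynomial time.*

*Proof.* Put $c_i=i+1$ and

$$F(s)=\frac1s+\sum_{i=1}^m\frac{s}{1+c_is},\qquad s>0.$$

Since $\sum_ic_i^{-2}<1$, we have

$$F'(s)=-\frac1{s^2}+\sum_i\frac1{(1+c_is)^2}<0,\qquad F''(s)=\frac2{s^3}-\sum_i\frac{2c_i}{(1+c_is)^3}>0.$$

For $j=1,\dots,m+1$, let $T_j(s)=\alpha_j-\beta_js$ be the tangent to $F$ at $s=j$. The number $\beta_j$ is a positive rational, so we can choose a rational vector $b_j$ with $\|b_j\|^2=\beta_j$. Define

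$$e_i(x)=\|\ell_i(x)\|^2-1,\qquad \omega_i=\frac1{m+1}\sum_{j=1}^{m+1}\frac{j}{1+c_ij}.$$

Let $y\in\mathbb R^{m+1}$, and let $z$ consist of blocks $z'_1,\dots,z'_{m+1},z_1,\dots,z_m$. Set

$$q=\sum_{j=1}^{m+1}\left(2y_jb_j^\top z'_j-\alpha_jy_j^2\right)+\sum_{i=1}^m\left(2\ell_i(x)^\top z_i-c_i\|z_i\|^2-\omega_ie_i(x)\right). \tag{3.1}$$

Using (1.3) with $\mu=1/s$ gives

$$\max_{\|z\|\le1}q=\inf_{s>0}\Big[F(s)-\sum_jy_j^2T_j(s)+\rho_x(s)\Big],\qquad \rho_x(s)=\sum_ie_i(x)\Big(\frac{s}{1+c_is}-\omega_i\Big).$$

Minimizing over $y$ for each fixed $s$, we obtain

$$\Phi(x)=\inf_{s>0}\big[\varphi(s)+\rho_x(s)\big],\qquad \varphi=F-\max\{0,T_1,\dots,T_{m+1}\}.$$

Because $F$ is positive and convex, $\varphi$ is nonnegative and vanishes at $s=1,\dots,m+1$. Hence $\Phi(x)=0$ if all $e_i(x)$ vanish.

Suppose instead that some $e_i(x)\ne0$. Then $\rho_x$ has a pole at $-1/c_i$, so it is not the zero function. Its numerator has degree at most $m$, so it cannot vanish at all $m+1$ points $s=j$. Its values at these points sum to zero by the choice of the $\omega_i$. One value is therefore negative, and $\Phi(x)<0$. ∎

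Note that the last round of (3.1) is a concave maximization with a diagonal Hessian.

**3.2. The exact problem.** We use a theorem of Schaefer and Štefankovič [22]. Consider sentences

$$\cdots(\forall\xi_{k-1}\in[0,1]^N)(\exists\xi_k\in[0,1]^N)\quad f(\xi_1,\dots,\xi_k)=0 \tag{3.2}$$

with $k$ alternating blocks, where $f$ is an explicitly given integer polynomial. For fixed $k$, deciding them is complete for $\Sigma_k\mathbb R$ when $k$ is odd and for $\Pi_k\mathbb R$ when $k$ is even.

*Proof of Theorem* 1.2(ii). We first prove hardness. Let $x_1,\dots,x_{k-1}\in\mathbb R^N$ range over balls of radius $N$, which contain $[0,1]^N$. The move $x_k$ belongs to the maximizer. It consists of $\xi_1,\dots,\xi_k$ and the auxiliary variables introduced below.

Require $\xi(1-\xi)\ge0$ for every coordinate $\xi$ of $\xi_1,\dots,\xi_k$. For $i<k$ and corresponding coordinates $x,\xi$ of $x_i,\xi_i$, also require

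$$(x-\xi)\xi\ge0,\qquad(\xi-x)(1-\xi)\ge0.$$

These conditions say that $\xi_i$ is the projection of $x_i$ onto $[0,1]^N$.

Introduce variables for the partial products in the monomials of $f$, each defined by a quadratic equation. The equation $f=0$ is then linear. Turn each inequality into an equation by means of a squared slack variable. On the solution set, all variables are bounded by a computable number of polynomial bit length.

Each resulting equation can be written as $P=P'$, where $P$ and $P'$ are sums of squares of rational affine functions. This follows from the identity $4uw=(u+w)^2-(u-w)^2$ and Lemma 2.1(i). Choose a positive integer $\Delta$ with $P\le\Delta^2$ on the solution set. Using a new variable $t$, replace the equation by

$$(P+t^2)/\Delta^2=1,\qquad(P'+t^2)/\Delta^2=1.$$

All equations now have the form $\|\ell_i\|=1$. Choose the ball for $x_k$ large enough to contain all solutions.

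For given $x_1,\dots,x_{k-1}$, a solution $x_k$ exists exactly when their projections extend to a zero of $f$ with $\xi_k\in[0,1]^N$. The projection maps each ball onto $[0,1]^N$. Now append the two rounds of Lemma 3.1. Since all extrema are attained, $v\ge0$ holds if and only if (3.2) is true.

For membership, note that $v\ge0$ is equivalent to a sentence with $k$ alternating blocks for the first $k$ moves, the last block being existential. Its inner condition says that the remaining two-round value is nonnegative.

By Proposition 2.2, this condition is decided by a polynomial-time real-number computation with rational constants. An accepting computation of this kind is described by an existential formula of polynomial size [10]. Its variables join the last block. ∎

**3.3. The order of eigenvalue formulations.** Lemma 3.1 also gives an unconditional lower bound.

THEOREM 3.2. *For three rounds with moves of dimensions $d$, $d+1$ and $3d+1$, every eigenvalue formulation has order at least $2^d$.*

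*Proof.* Suppose there is a formulation of order $K$. Then $P(a,v(a))=0$ for a nonzero polynomial $P(a,\gamma)$ of degree at most $K$ in $\gamma$, which we may take to be squarefree. The function $v$ is semialgebraic. Outside the zero set of some nonzero polynomial $Z(a)$, it is therefore differentiable and satisfies $P_\gamma(a,v(a))\ne0$.

Let $g_1$ be the part of $g$ that multiplies the first move. The value is the maximum over $x_1$ of $g_1^\top x_1$ plus a function independent of $g_1$. Hence, when $Z(a)\ne0$, every optimal first move equals

$$\nabla_{g_1}v=-\nabla_{g_1}P/P_\gamma.$$

The sum $\sigma$ of its coordinates is thus rational in $(a,v)$. After multiplying $Z$ by further factors, we obtain a nonzero polynomial $P_1(a,\sigma)$, of degree at most $K$ in $\sigma$, that vanishes at this sum whenever $Z(a)\ne0$. We may assume that its leading coefficient divides $Z$.

For $t\in(0,1)^d$, use (3.1) with $m=d$, $x\in\mathbb B\subset\mathbb R^d$ and $\ell_i(x)=(d\,x_i,t_i)$. Take the $b_j$ to be the scalars $\sqrt{\beta_j}$. This gives instances $a(t)$ of the stated dimensions that depend polynomially on $t$. Their optimal first moves are exactly

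$$x_i=\pm d^{-1}\sqrt{1-t_i^2},\qquad i=1,\dots,d.$$

These instances may lie in $\{Z=0\}$, so we pass to a limit. Choose a vector $a'$ at which the highest homogeneous part of $Z$ is nonzero. For each $t$, we then have $Z(a(t)+\eta a')\ne0$ for all small $\eta>0$. Write

$$P_1(a(t)+\eta a',\sigma)=\eta^lP_2(t,\eta,\sigma),\qquad P_2(t,0,\sigma)\not\equiv0.$$

As $\eta\to0$, the optimal first moves accumulate at optimal first moves for $a(t)$. Thus, for each $t$, some choice of signs makes

$$\sigma(t)=d^{-1}\sum_i\pm\sqrt{1-t_i^2}$$

a root of $P_2(t,0,\cdot)$. One choice works on a set of positive measure, and hence for all $t$ by analyticity.

The polynomials $1-t_i^2$ are multiplicatively independent modulo squares in $\mathbb R(t)$. So $\sigma(t)$ has $2^d$ distinct conjugates over this field, and $K\ge2^d$. ∎

**3.4. Approximate solutions.** Lemma 3.1 determines the sign of $\Phi$ but gives no inverse polynomial margin. To obtain such a margin we use a second construction, in which the last move forces $y$ to be close to an eigenvector.

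LEMMA 3.3. *Let $D=\operatorname{diag}(1,\dots,m)$, $\kappa>0$ and $h\in\mathbb R^m$ with $h\ge0$. Then*

$$-\|h\|_\infty-\frac{2m\|h\|^2}{\kappa}\ \le\ \min_{\|y\|\le1}\max_{\|z\|\le1}\big[\kappa(z-y)^\top Dy-h^\top y\big]\ \le\ -\|h\|_\infty.$$

*Proof.* The inner maximum is $\phi(y)=\kappa(\|Dy\|-y^\top Dy)-h^\top y$. Taking $y$ to be a coordinate vector gives the upper bound.

Let $\|y\|=1$ and $\delta=y^\top Dy$. Let $j$ be an integer nearest to $\delta$, and put $\tau^2=\sum_{i\ne j}y_i^2$ with $\tau\ge0$. Then

$$\|Dy\|-\delta=\frac{\sum_iy_i^2(i-\delta)^2}{\|Dy\|+\delta}\ge\frac{\tau^2}{8m},\qquad h^\top y\le\|h\|_\infty+\|h\|\tau.$$

Minimizing $\kappa\tau^2/(8m)-\|h\|\tau$ over $\tau$ gives the lower bound on the sphere. This bound is nonpositive, and $\phi(\rho y)\ge\rho\phi(y)$ for $0\le\rho\le1$, so it holds on the ball. ∎

*Proof of Theorem* 1.2(iii). Replacing each ball by its points on a grid with polynomially many bits changes $v$ by at most $\varepsilon/3$. The resulting finite game can be evaluated in polynomial space. For $r=k+2$, discretize only the first $k$ moves and use Proposition 2.2 for the last two. This proves the membership claims.

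For hardness, take a quantified 3-CNF formula with $k$ alternating blocks, the last existential. Deciding such formulas is complete for the stated class, and for PSPACE when $k$ is unbounded [27]. Encode truth values by $\pm1$. By padding, assume that the number of variables is $N=\Delta^2$ for an integer $\Delta\ge3$.

The first $k-1$ moves have one coordinate $x_l$ for each variable in their blocks. Move $k$ is a vector $\xi\in\mathbb R^N$ with a coordinate for every variable. All $k$ balls have radius $\Delta$. Let $f_1,\dots,f_m$ be the following affine functions:

- the zero function, and $1\pm\xi_l$ for every $l$;
- for each clause, one plus the sum of its three literals $\pm\xi_l$;
- $\pm(x_l-\xi_l)$ for each existential variable in the first $k-1$ blocks;
- $\Delta(1+\xi_l)-x_l$ and $\Delta(1-\xi_l)+x_l$ for each universal variable.

Consider the $k$-round game with payoff $\Psi=(\|\xi\|^2-N)+\min_jf_j$. Both summands are nonpositive. Read each real coordinate as a truth value by its sign, with $\operatorname{sign}0=1$.

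If the formula is true, the maximizer follows a winning strategy and takes $\xi$ to be the resulting assignment. This gives $\Psi=0$.

If the formula is false, let the minimizer play $\pm1$ according to a winning strategy. Put $\eta=1/(10N\Delta)$ and suppose that $\Psi>-\eta$. Then $|\xi_l|\le1+\eta$ for all $l$, and

$$\xi_l^2\ge N-\eta-(N-1)(1+\eta)^2\ge1-3N\eta.$$

So every $\xi_l$ is within $3N\eta$ of its sign. Replacing $\xi$ by $\operatorname{sign}\xi$ changes each $f_j$ by at most $3N\Delta\eta=0.3$, after which all $f_j$ exceed $-1$. Hence $\operatorname{sign}\xi$ satisfies every clause and agrees with the signs of all earlier moves. This contradicts the choice of strategy, so $\Psi\le-\eta$.

Finally, choose a polynomially bounded integer $L\ge\max_j|f_j|$ on the balls. Put $h_j=L-f_j$ and $\kappa=16m^2L^2/\eta$. Append two rounds, and use the payoff

$$q=\|\xi\|^2-N+L+\eta/2+\kappa(z-y)^\top Dy-h^\top y.$$

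By Lemma 3.3, its value after the first $k$ moves lies in $[\Psi,\Psi+\eta/2]$. Thus $v\ge0$ for true formulas and $v\le-\eta/2$ for false ones. Rescaling the balls and the coefficients leaves an inverse polynomial gap. ∎

## 4. Dealing with the convex case.

In both constructions above, $q$ is concave in the minimizer's move $y$, so neither applies to control. We now show that convexity postpones hardness by two rounds.

We repeatedly use two facts. A supremum of convex functions is convex. Minimizing a jointly convex function over some of its variables, within a convex set, preserves convexity.

**4.1. At most four rounds.** The main step is to treat three rounds. The device of bounding a corank by a diagonal perturbation is adapted from Grigoriev and Pasechnik [14].

PROPOSITION 4.1. *If $q(x,y,z)$ is rational and convex in $y$, then $\max_x\min_y\max_zq$ over unit balls can be computed to accuracy $\varepsilon$ in time polynomial in the input length and $\log(1/\varepsilon)$.*

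*Proof.* It suffices to achieve error $4\varepsilon$. By adding unused coordinates, assume $n\ge4$.

*Step 1: making the last two rounds a saddle problem.* Let $\mu_0$ be the larger of zero and the largest eigenvalue of the $z$-block of $A$. Adding $\frac12\mu_0(1-\|z\|^2)$ does not change the maximum over $z$. Indeed, the new function dominates $q$ on the ball and agrees with it on the sphere. If $\mu_0>0$, it is affine along a top eigenvector, so it attains its maximum on the sphere.

Compute a rational $\hat\mu\in[\mu_0+\varepsilon,\mu_0+2\varepsilon]$. Add $\frac12\hat\mu(1-\|z\|^2)+\frac12\varepsilon\|y\|^2$ to the original $q$, and denote the new Hessian again by $A$. The value changes by at most $3\varepsilon/2$.

*Step 2: bounding the corank.* Let $J=\operatorname{diag}(1,\dots,n)$, and let $\Lambda=\operatorname{diag}(\lambda_1I,\lambda_2I,\lambda_3I)$ have blocks corresponding to the moves. Call $t\in\mathbb C$ exceptional if $A+tJ+\Lambda$ has corank at least four for some $\lambda\in\mathbb C^3$.

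If $|t|>2\|A\|$, each block of $tJ+\Lambda$ has at most one diagonal entry of modulus less than $|t|/2$. The matrix $A+tJ+\Lambda$ is then injective on a coordinate subspace of codimension at most three, so $t$ is not exceptional. The exceptional set is a bounded constructible subset of $\mathbb C$, and is therefore finite.

Corank at least four is expressed by the vanishing of $O(n^6)$ minors, which are polynomials in four variables. By quantifier elimination, only polynomially many real $t$ admit a real $\lambda$ with this property, and a given rational $t$ can be tested in polynomial time. Try $t=\varepsilon/(n+1),\varepsilon/(n+2),\dots$ until none is admitted, and replace $A$ by $A+tJ$.

This changes the value by at most $3\varepsilon/2$. Now $A+\Lambda$ has corank at most three for all real $\lambda$. Moreover, $q$ is strictly convex in $y$ and strictly concave in $z$.

*Step 3: optimality conditions.* For each $x$, there is a unique saddle point $(y,z)$ on the two balls, and it depends continuously on $x$. Let $V(x)$ be its value. If $(y',z')$ is the saddle point for $x'$, then

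$$q(x',y',z)-q(x,y',z)\le V(x')-V(x)\le q(x',y,z')-q(x,y,z').$$

Hence $V$ is differentiable, with gradient $\nabla_xq(x,y,z)$. A maximizer of $V$ together with its saddle point gives a vector $X=(x_1,x_2,x_3)=(x,y,z)$ satisfying

$$(A+\Lambda)X=-g,\qquad\|x_i\|\le1,\qquad\lambda_i(1-\|x_i\|^2)=0,\qquad\lambda_1,\lambda_3\le0\le\lambda_2. \tag{4.1}$$

Conversely, in any solution of (4.1), the pair $(y,z)$ is the saddle point for $x$, so $q(X)=V(x)$. The value of the game is therefore the maximum of $q$ over (4.1).

*Step 4: reduction to six variables.* A symmetric matrix has a nonsingular principal submatrix whose order equals its rank. So for each $\lambda$ there is an index set $S$, with $|S|\le3$, whose deletion from $A+\Lambda$ leaves a nonsingular matrix. Where this matrix is nonsingular, Cramer's rule expresses $X$ rationally in $\lambda$ and $X_S$.

Substitute these expressions into all the conditions in (4.1). The statement that (4.1) has a solution with $q(X)\ge\gamma$ becomes a disjunction of $O(n^3)$ existential sentences. Each has polynomial size and degree and at most six variables. We decide them in polynomial time and bisect on $\gamma$ to accuracy $\varepsilon$. ∎

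*Proof of Theorem* 1.3(i). By adding unused moves, assume $r=4$. The value of the last three rounds is a convex function of the first move, defined on the whole space. Proposition 4.1 evaluates it to any requested accuracy in polynomial time. A convex function given by such an oracle can be minimized over a ball, to accuracy $\varepsilon$, in oracle-polynomial time [15, Thm. 4.3.13]. ∎

**4.2. Five rounds.** Two successive moves of the maximizer can evaluate the maximum norm.

LEMMA 4.2. *Given $m$ and rationals $L\ge1$ and $\varepsilon\in(0,1)$, one can construct rational ellipsoids $E_+,E_-\subset\mathbb R^{m+1}$ and a rational quadratic function $p(h,y,z)$ such that*

$$\|h\|_\infty\le\max_{y\in E_+}\max_{z\in E_-}p(h,y,z)\le\|h\|_\infty+\varepsilon\qquad(h\in\mathbb R^m,\ \|h\|\le L).$$

*The construction takes polynomial time. The ellipsoids are uniformly bounded, and the coefficients of $p$ are bounded by a polynomial in $m,L,1/\varepsilon$.*

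*Proof.* Put $\theta_j=j/(2m)$. For $y=(\theta,\zeta)\in\mathbb R\times\mathbb R^m$, define

$$\delta_i(y)=\sum_{j=1}^m\theta_j^i\zeta_j^2-\theta^i\quad(i=0,1,2),\qquad\psi=2\delta_2-\delta_0.$$

Let $E_\pm=\{\delta_0-\delta_2\pm\delta_1\le0\}$, that is,

$$E_\pm=\Big\{(\theta,\zeta):\ \sum_j(1-\theta_j^2\pm\theta_j)\zeta_j^2+\theta^2\mp\theta\le1\Big\}.$$

The coefficients of $\zeta_j^2$ lie in $[1,5/4]$ for $E_+$ and in $[1/4,1]$ for $E_-$. Thus both sets are uniformly bounded ellipsoids, with $0\in E_+\subset2\mathbb B$ and $\frac12\mathbb B\subset E_-$. Set

$$\phi(y)=h^\top\zeta-\kappa\psi(y),\qquad p=\phi(y)-\kappa'\|y-z\|^2,$$

where $\kappa=25m^2L^2/\varepsilon$ and $\kappa'=8(L+8\kappa)^2/\varepsilon$.

If $\theta=\theta_j$ and $\zeta$ is plus or minus the $j$th coordinate vector, all $\delta_i$ vanish. Taking $z=y$ at these points proves the lower bound.

Next let $y\in E_+\cap E_-$. Then $\sigma:=\delta_2-\delta_0\ge|\delta_1|$. This implies $\theta^2\le1$ and $\delta_0\le\delta_0+2\sigma=\psi$. Furthermore,

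$$\sum_j\zeta_j^2(\theta-\theta_j)^2=\theta^2\delta_0-2\theta\delta_1+\delta_2\le(1+\theta^2)\delta_0+(1+2|\theta|)\sigma\le(1+\theta^2)\psi.$$

Hence $\psi\ge0$, and the sum on the left is at most $2\psi$.

Let $\theta_l$ be a node nearest to $\theta$. Every other node is at distance at least $1/(4m)$ from $\theta$, so $\sum_{j\ne l}\zeta_j^2\le32m^2\psi$. Also $\zeta_l^2\le1+\delta_0\le1+\psi$. Therefore

$$\phi(y)\le\|h\|_\infty+7mL\sqrt\psi-\kappa\psi\le\|h\|_\infty+\varepsilon/2. \tag{4.2}$$

Finally, let $y\in E_+$, $z\in E_-$ and $\rho=\|y-z\|$. Since $\frac12\mathbb B\subset E_-$, the point $y'=y/(1+2\rho)$ lies in $E_+\cap E_-$. It satisfies $\|y-y'\|\le4\rho$. On $2\mathbb B$, the function $\phi$ has Lipschitz constant at most $L+8\kappa$. Thus

$$p(h,y,z)\le\phi(y')+4(L+8\kappa)\rho-\kappa'\rho^2\le\phi(y')+\varepsilon/2.$$

Applying (4.2) to $y'$ completes the proof. ∎

PROPOSITION 4.3. *In the convex case, the gap problem is NP-hard for five rounds.*

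*Proof.* Let $W$ be the adjacency matrix of a graph with $m\ge2$ vertices and clique number $\omega$. Since $W$ has nonnegative entries, the Motzkin–Straus theorem [17] gives

$$\max_{\|s\|_1\le1}s^\top Ws=1-1/\omega.$$

Form $G$ from the unsigned vertex-edge incidence matrix by appending $m-\deg(j)$ copies of the $j$th coordinate vector, for each vertex $j$. Then $GG^\top=W+mI$. By the minimax theorem,

$$\begin{aligned}
&\max_{\|x\|\le2m}\ \min_{\|u\|\le2m}\Big[-\frac{\|x\|^2}4+\frac{\|u\|^2}{4m}+\|Gx+u\|_\infty\Big]\\
&\qquad=\max_{\|s\|_1\le1}\ \max_{\|x\|\le2m}\Big[s^\top Gx-\frac{\|x\|^2}4-m\|s\|^2\Big]=\max_{\|s\|_1\le1}s^\top Ws.
\end{aligned}$$

Here the unconstrained optimizers $u=-2ms$ and $x=2G^\top s$ are feasible. For the latter, $\|x\|^2\le4(1+m)\le4m^2$.

Replace the maximum norm by the two moves of Lemma 4.2, with $h=Gx+u$, $L=4m^2$ and $\varepsilon=1/(2m^2)$. Between these moves insert an unused move of the minimizer. The payoff is quadratic and convex in $u$, and

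$$1-1/\omega\le v\le1-1/\omega+\varepsilon.$$

Consecutive possible values of $1-1/\omega$ differ by at least $2\varepsilon$. Subtracting $1-1/k$, applying Lemma 2.1(i) and rescaling therefore reduces the question whether $\omega\ge k$ to the gap problem. ∎

**4.3. A fixed number of rounds.** For polytopic disturbances, the maximizer can be restricted to a finite tree of scenarios [23]. For balls, Helly's theorem supplies a small tree that certifies a lower bound.

*Proof of Theorem* 1.3(ii). Hardness follows from Proposition 4.3 by adding unused moves. For membership, write the moves as $u_1,w_1,\dots,u_T,w_T$, with $u_1$ unused if $r$ is odd. Put $\gamma=-\varepsilon/4$.

For a history $H=(w_1,\dots,w_t)$, let $C(H)$ be the set of feasible $(u_1,\dots,u_t)$ for which the remaining game has value at most $\gamma$. This set is compact and convex. For $t<T$, it is the projection of $\bigcap_wC(H,w)$ that discards $u_{t+1}$. Given a finite tree $\mathcal T$ of continuations of $H$, define $C_{\mathcal T}(H)$ in the same way, with the maximizer restricted to $\mathcal T$.

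We claim that if a compact convex set $S$ is disjoint from $C(H)$, then it is disjoint from $C_{\mathcal T}(H)$ for a tree with at most $n+1$ children per node. This is immediate for $t=T$, and we proceed by backward induction.

The compact convex sets $(S\times\mathbb B)\cap C(H,w)$ have empty intersection. By Helly's theorem, at most $n+1$ of them already do. Treat these children one at a time. For each, apply the induction hypothesis to the intersection of $S\times\mathbb B$ with the current sets of the other children. This replaces its set by the set of a finite subtree and keeps the whole intersection empty. The claim follows.

If $v\ge0$, then $C(H)$ is empty at the root, where we take $S=\mathbb R^0$. So some tree with at most $(n+1)^T$ leaves has value greater than $-\varepsilon/4$. Rounding its scenarios to feasible rational points of polynomial bit length keeps its value above $-\varepsilon/2$. If $v\le-\varepsilon$, every tree has value at most $-\varepsilon$.

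The value of a tree is obtained by choosing one control at each internal node and minimizing the largest payoff at a leaf. For fixed $T$, this is a convex problem of polynomial size, which can be solved to accuracy $\varepsilon/8$ in polynomial time. The tree is therefore an NP certificate. ∎

**4.4. An unbounded number of rounds.** A convex minimizer can simulate a fair coin. For $V_+,V_-\in[0,1]$,

$$\min_{|u|\le1}\max\{V_++u,\ V_--u\}=\tfrac12(V_++V_-). \tag{4.3}$$

This is the familiar hedging identity of game-theoretic probability [24]. It lets us encode games against nature [18].

*Proof of Theorem* 1.3(iii). Membership was proved in Section 3.4.

Every language in PSPACE has a polynomial-time interactive proof with public coins [13, 25]. Its optimal acceptance probability is at least $2/3$ on members and at most $1/3$ on nonmembers. For a given input, acceptance is computed from the transcript by a NAND circuit of polynomial size.

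Create one stage $(u_t,w_t)\in[-1,1]^2$ for each transcript bit, in order, followed by one stage for each gate. Let $T$ be the number of stages. The bit of stage $t$ is $(1+w_t)/2$.

For a gate with input bits $\alpha,\beta$ and output bit $1-\delta$, the penalty

$$\alpha\beta-2(\alpha+\beta)\delta+3\delta$$

is zero if the gate is evaluated correctly and at least one otherwise. Let $p(w)$ be the output bit minus the sum of the penalties, made multilinear by using $w_t^2=1$. For a fixed transcript, its maximum over the gate bits is the true output. Use the payoff

$$q=p(w)+\sum_{t\text{ a coin}}u_tw_t.$$

Fix $u_1,\dots,u_t$ and all $w_s$ with $s\ne t$. Then $q$ is affine in $(w_t,u_{t+1},\dots,u_T)$. The later maximizations and minimizations preserve convexity, so the value after stage $t$ is convex in $w_t$. The maximizer may therefore be restricted to $w_t=\pm1$.

Backward induction now applies to the transcript stages. After each of them, the remaining value equals the accumulated terms $u_sw_s$ plus the optimal conditional acceptance probability. At a prover bit this is a maximum of two values, and at a coin it follows from (4.3). Hence $v$ is the optimal acceptance probability. Subtracting $2/3$ and rescaling proves hardness. ∎

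**4.5. Minimax control.** The upper bounds in Theorem 1.3 apply to (1.2), since it belongs to the convex case. It remains to realize the hard instances in that form.

Start from the instances of Sections 4.2 and 4.4 on unit balls, with gap $\varepsilon$. In the first, prepend an unused move of the minimizer to obtain $T=3$. Add $\frac{\varepsilon}{2T}\sum_t\|u_t\|^2$ to the payoff. This leaves a gap of at least $\varepsilon/2$ and makes the Hessian in the controls at least $(\varepsilon/T)I$.

Apply Lemma 2.1(ii) to every disturbance. By a Schur complement estimate, a polynomially bounded $\kappa$ makes the full Hessian $A$ at least $\frac{\varepsilon}{2T}I$. Then

$$q(X)=\tfrac12(X+A^{-1}g)^\top A(X+A^{-1}g)+\text{constant}.$$

Take $\xi_0=A^{-1}g$ and $F_t=I$, and let $G_t,H_t$ insert $u_t,w_t$ into their coordinates of $X$. Take $Q_T=A/2$ and all other cost matrices zero. The value of (1.2) is then $v$ minus a known constant, which we absorb in the threshold. All the data have polynomially bounded magnitude. This completes the proof of Theorem 1.3. ∎

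## 5. Pseudocode.

Algorithm 5.1 collects the steps of Section 4.1.

**Algorithm 5.1** Evaluate the convex case of (1.1) with four rounds.

```
1: Minimize over the first move by the ellipsoid method, using steps 2-5
   to evaluate the remaining three rounds.
2: Shift the Hessian so that q is strictly convex in y and strictly
   concave in z.
3: Add a small multiple of diag(1,...,n) so that A + Lambda has corank
   at most three for all real multipliers.
4: For each index set S with |S| <= 3, express (4.1) in terms of the
   three multipliers and X_S.
5: Maximize q over these systems by bisection.
```

The algorithm establishes a polynomial bound, but its exponent is large. We make no claim about its practical performance.

## 6. Discussion.

The table summarizes the results for rational data. An entry other than P means completeness for that class.

| Rounds | Exact problem | Gap problem | Gap problem, convex case |
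|---|---|---|---|
| 1, 2 | P | P | P |
| 3 | $\exists\mathbb R$ | NP | P |
| 4 | $\Pi_2\mathbb R$ | $\Pi_2^p$ | P |
| $k+2\ge5$, fixed | level $k$, real hierarchy | level $k$, polynomial hierarchy | NP |
| unbounded | not determined here | PSPACE | PSPACE |

The hardness for a fixed number of rounds comes from the order of the moves. If all controls in (1.2) must be chosen before any disturbance is seen, the inner maximization has only $T$ ball constraints. For each fixed $T$, that problem can be approximated in polynomial time by [9] and the ellipsoid method. In Proposition 4.3, a single control that reacts to a single earlier disturbance already makes the problem NP-hard.

For the approach of [1], Proposition 2.2 and Theorem 3.2 place the limit of polynomial-order eigenvalue formulations at two rounds, when the data are unrestricted. It would be useful to have explicit sparse pencils for two rounds and for the system (4.1). We have not determined the complexity of the exact problem in the convex case beyond two rounds.
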